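# A Topological Filter for Label Noise with a Constant Number of Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mislabeled training data can be removed by inspecting a $k$-nearest neighbor graph. Wu et al. (2020) gave purity and abundancy guarantees for such a filter when $k\ge c\log^q n$ with $q>1$. The uniform guarantees known for neighbor voting need $k$ of order at least $\log n$. We prove that a constant $k$ is enough, for a filter that votes first and computes connected components afterwards. For an almost everywhere continuous density in dimension $d\ge2$, it needs $k=O(\varepsilon^{-2}(d\log d+\log\frac1\varepsilon))$. With probability tending to one, it keeps *every* point whose label has noisy posterior at least $\zeta+\varepsilon$, and *no* point whose label has noisy posterior at most $\zeta-\varepsilon$. The result allows many classes, feature-dependent noise and disconnected decision regions. A change of algorithm is necessary: the original filter, and every local filter, fails when $k\le\frac13\log n$.

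## 1 Introduction

A common defense against label noise is to train on a selected part of the data. The selected labels should be reliable (*purity*), and few reliable labels should be lost (*abundancy*).

Wu et al. [1] formalized these two goals for their method TopoFilter. It takes the largest connected component of each class in the $k$-nearest neighbor (KNN) graph, and then applies a neighbor vote with threshold $\zeta$. Their main theorem bounds the worst-case and average purity of the output when
$$c_1\log^q n\le k\le c_2n,\qquad q>1 .$$
It concerns two classes, feature-independent noise and connected decision regions. Their experiments, however, use only 4 neighbors for the components and 32 for the vote. In the range of the theorem, the component step may delete nothing at all (Theorem 4). So the theorem does not explain what connectivity contributes.

Two obstacles appear when $k$ is constant. The KNN graph is disconnected, and a constant fraction of the votes are wrong. Our starting point is that wrong votes form only small connected sets, while correct votes form components of linear size. Component size therefore tells them apart. We obtain the following results.

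- Purity and abundancy hold for all $k\in[k_0,c_2n]$, where $k_0$ depends on neither the sample size nor the confidence level, and is nearly linear in the dimension (Theorems 1 and 2).
- For an $\alpha$-Hölder posterior, the margin outside which the filter makes no error is $O(\sqrt{\log k/k}+(k/n)^{\alpha/d})$ (Theorem 3). The known bound for voting has $\log n$ in place of $\log k$.
- Neither TopoFilter nor any local rule has both guarantees for $k\le\frac13\log n$ (Theorem 4).

**Related works.** Editing a sample by neighbor votes goes back to Wilson [2]. Apart from [1], the closest guarantees are those of Bahri et al. [3], which build on Jiang's uniform bounds for KNN regression [4]. They hold for all points at once, need $k\gtrsim\varepsilon^{-2}\log n$, and have margin $\sqrt{\log n/k}+(k/n)^{\alpha/d}$. Bahri et al. also allow well-separated adversarial corruptions, which we do not treat. Risk bounds such as [5, 6] control an average error and give no worst-case purity.

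Applying a confidence test before taking the largest component was proposed, and evaluated empirically, in NGC [7]. Removing small components of both colors is the grain filter of image processing; see [8]. Langovoy et al. [9] and Arias-Castro and Grimmett [10] detect objects on a lattice from cluster sizes after thresholding. We use the same principle. In our problem the graph is random, the colors are dependent, and the decision must be right at each point.

The planar KNN graph becomes connected at $k\asymp\log n$ [11], but KNN graphs percolate at constant $k$ [12, 13]. Our proofs use Stone's degree bound [14], a counting device from the algorithmic local lemma [15], a block argument in the spirit of [16], and Timár's cycle-space argument [17].

## 2 Method

As in the theory of [1], we study one round of selection on a fixed representation. Let $\mathbf X$ be the set of $n$ feature vectors and $\mathbf X_i$ those with observed label $i$. Let $N(x)$ be the $k$ nearest other sample points of $x$. The graph $G$ joins $x$ and $x'$ when $x'\in N(x)$ or $x\in N(x')$.

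> **Algorithm 1.** *Input:* the noisy sample, $k$, a threshold $\zeta$, a size $m$. For each class $i$:
>
> 1. **Vote.** Color each $x\in\mathbf X$ with $+$ if at least $\zeta k$ points of $N(x)$ have label $i$, and with $-$ otherwise.
> 2. **Connect.** Delete the edges of $G$ between different colors. The *core* is the union of the resulting components that have at least $m$ points.
> 3. **Select.** Output the set $C_i$ of points of $\mathbf X_i$ whose nearest core point is colored $+$.

A core point is its own nearest core point, and $C_i=\emptyset$ if the core is empty. Once $G$ is built, the cost is $O(nk)$ per class, plus at most one nearest neighbor query per point.

### 2.1 Theoretical Guarantee of the Algorithm

We state the guarantees and the three lemmas behind them. Complete proofs are in the appendices.

**Notations.** The data are i.i.d. copies of $(x,y,\tilde y)$. Here $x\in\mathbb R^d$ with $d\ge2$, the true label $y\in\{1,\dots,\Gamma\}$ is hidden, and $\tilde y$ is observed. Each observed class has positive probability. The law $\mu$ of $x$ has density $f$ and support $\mathcal X$, so distance ties have probability zero. Put
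$$\eta_i(x)=P(y=i\mid x),\qquad \tilde\eta_i(x)=P(\tilde y=i\mid x),$$
$$\tau_{ji}(x)=P(\tilde y=i\mid y=j,x),\qquad \pi_i(x)=P(y=i\mid\tilde y=i,x).$$
Balls $B(x,t)$ are closed, and logarithms are natural.

**Definition 1 (Purity, following [1]).** The minimum purity and the average purity of the output are
$$\ell=\min_i\min_{x\in C_i}\pi_i(x),\qquad \ell'=\sum_i\frac1{|C_i|}\sum_{x\in C_i}\pi_i(x).$$

**Assumptions.**

- **A1:** $\mathcal X$ lies in a ball of radius $D$.
- **A2:** Each $\tilde\eta_i$ is continuous on $\mathcal X$.
- **A3′:** For some $\kappa\ge1$, every ball centered in $\mathcal X$ contains a *regular cube*. This is a cube on which $a\le f\le\kappa a$ almost everywhere, for some $a>0$ depending on the cube.
- **A4′:** There are constants $v_i<u_i$ with $\tau_{ii}(x)\le u_i$ and $\tau_{ji}(x)\le v_i$ for all $j\ne i$.

A1, A2 and A4′ follow from the assumptions of [1]. We drop their connectedness assumption and add A3′. Their proof makes a similar implicit use of a positive minimum and a finite maximum of $f$. Any almost everywhere continuous density satisfies A3′ with $\kappa=2$, whatever the shape of its support.

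A4′ serves only to convert posteriors into purities. It gives
$$\pi_i(x)\ge\phi_i(\tilde\eta_i(x)),\qquad \phi_i(t)=\frac{u_i(t-v_i)}{(u_i-v_i)\,t}. \tag{1}$$
In the setting of [1], equality holds with $u_i=\tau_{ii}$ and $v_i=\tau_{1-i,i}$.

Fix $0<\varepsilon<\zeta<1$ and a sufficiently large absolute constant $C_0$. Set
$$\theta=\min\Big\{\frac1{20\kappa},\frac{\varepsilon^2}2\Big\},\qquad k_0=\frac{2C_0}\theta\Big(d\log d+\log\frac{2C_0}\theta\Big),\qquad c_1=\frac{256\cdot9^d}{\varepsilon^4}.$$
Let $Z_i$ have the law of $\tilde\eta_i(x)$ given $\tilde y=i$. Put $Z_i^\varepsilon=Z_i$ if $Z_i\ge\zeta+\varepsilon$, and $Z_i^\varepsilon=\zeta-\varepsilon$ otherwise.

**Theorem 1 (Purity Guarantee).** *Under the assumptions above, there is $c_2>0$ with the following property. For every $\delta>0$ there is $n_0$ such that, for all*
$$n\ge n_0,\qquad k\in[k_0,c_2n],\qquad m\in[c_1\log^2n,\ c_2n],$$
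*the following hold with probability at least $1-\delta$.*

1. *For every $i$, every $x\in C_i$ has $\tilde\eta_i(x)>\zeta-\varepsilon$. Hence $\ell\ge g_1:=\min_i\phi_i(\zeta-\varepsilon)$.*
2. *If $P(Z_i\ge\zeta+\varepsilon)>0$ for all $i$, then $\ell'\ge g_2-\delta$, where $g_2=\sum_i\mathbb E[\phi_i(Z_i^\varepsilon)\mid Z_i>\zeta-\varepsilon]$.*

To compare, take the setting of [1], where $\zeta>\zeta_0=(1+|\tau_{10}-\tau_{01}|)/2$, and put $\zeta'=(\zeta+\zeta_0)/2$. Their explicit bound on minimum purity, measured against a baseline of zero, is
$$\frac{(\zeta'-\max(\tau_{10},\tau_{01}))\min(\tau_{00},\tau_{11})}{\zeta'(1-\tau_{10}-\tau_{01})}.$$
Our $g_1$ is at least this large when $\varepsilon=\zeta-\zeta'$, and it increases to $\min_i\phi_i(\zeta)$ as $\varepsilon\to0$.

In the same limit, $g_2$ tends to $\sum_i\mathbb E[\phi_i(Z_i)\mid Z_i\ge\zeta]$. This is the limiting average purity of the oracle that thresholds $\tilde\eta_i$ at $\zeta$. It strictly exceeds the unfiltered value $\sum_i\mathbb E\phi_i(Z_i)$ whenever some class has $v_i>0$ and $P(Z_i<\zeta)>0$.

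**Sketch of Proof.** Since $\log k\le\log(2C_0/\theta)+\theta k/(2C_0)$, every $k\ge k_0$ satisfies
$$\theta k\ge C_0(d\log d+\log k). \tag{2}$$
Fix a class $i$. We first show that correct votes percolate, so that core points occur wherever the posterior is away from the threshold.

**Lemma 1 (Connectivity).** *There is $c_*=c_*(d,\kappa)>0$ with the following property. Assume (2). Let $Q$ be a regular cube on which either $\tilde\eta_i\ge\zeta+\varepsilon/2$ throughout, or $\tilde\eta_i\le\zeta-\varepsilon/2$ throughout. Put $n_Q=n\mu(Q)$ and suppose $k\le c_*n_Q$. With probability at least $1-\exp(-c_*\theta k(n_Q/k)^{1/d})$, the cube contains a connected set of at least $c_*n_Q$ sample points of one color.*

Next we control the wrong votes. Call $x$ a *mistake* in either of these cases:

- $x$ is colored $+$, although $\tilde\eta_i\le\zeta-\varepsilon/2$ on $N(x)$;
- $x$ is colored $-$, although $\tilde\eta_i\ge\zeta+\varepsilon/2$ on $N(x)$.

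Let $R$ be the length of the longest edge of $G$.

**Lemma 2 (Isolation).** *Assume A1 and (2), and let $\rho>0$. Given $\mathbf X$, the probability that some connected set of mistakes has at least $m$ points, or Euclidean diameter at least $\rho/2$, is at most*
$$n\exp\Big(-\frac{\varepsilon^2}8\max\Big\{k,\frac m{9^dk}\Big\}\Big)+2\Big(1+\frac{48D}\rho\Big)^d\exp\Big(-\frac{k\varepsilon^2\rho}{64R}\Big).$$

The last step is deterministic.

**Lemma 3 (Selection).** *Suppose that $\tilde\eta_i$ varies by at most $\varepsilon/2$ between points of $\mathcal X$ at distance at most $3\rho$. Suppose also that $R\le\rho/2$ and that the event in Lemma 2 does not occur. If $x\in\mathbf X$ and $|\tilde\eta_i(x)-\zeta|\ge\varepsilon$, then every core point in $B(x,\rho)$ has the color $\operatorname{sign}(\tilde\eta_i(x)-\zeta)$.*

The lemmas treat the two colors symmetrically. So they also show that no reliable point is lost, including those whose own vote was wrong.

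**Theorem 2 (Abundancy).** *Under the conditions of Theorem 1, with probability at least $1-\delta$, each $C_i$ contains every $x\in\mathbf X_i$ with $\tilde\eta_i(x)\ge\zeta+\varepsilon$, and*
$$F(\zeta+\varepsilon)-\delta\le\frac1n\sum_i|C_i|\le F(\zeta-\varepsilon)+\delta,\qquad F(t)=P(\tilde\eta_{\tilde y}(x)\ge t).$$

The abundancy statement of [1] uses the full mass of a level set. We use $F$ because points of that set that carry another label are meant to be discarded.

Both theorems come from the event
$$E_\varepsilon:\quad\{x\in\mathbf X_i:\tilde\eta_i(x)\ge\zeta+\varepsilon\}\subseteq C_i\subseteq\{x\in\mathbf X_i:\tilde\eta_i(x)>\zeta-\varepsilon\}\quad\text{for all }i.$$
Under quantitative assumptions, $\varepsilon$ may shrink with $k$ and $n$.

**Theorem 3 (Rate).** *Assume A1, and let each $\tilde\eta_i$ be $\alpha$-Hölder, $0<\alpha\le1$. Suppose that, for some $\kappa$ and $\omega>0$, each ball $B(x,t)$ with $x\in\mathcal X$ and $t\le1$ contains a regular cube of mass at least $\omega t^d$. Fix $0<\sigma<2\alpha/(2\alpha+d)$ and take $m=\lceil n^\sigma\rceil$. There is $C$ such that, for all large $n$ and all $2\le k<n$, the event $E_\varepsilon$ has probability at least $1-1/n$, where*
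$$\varepsilon=C\Big(\sqrt{\frac{\log k}k}+\Big(\frac kn\Big)^{\alpha/d}\Big).$$

This margin has smaller order than that of [3, 4] whenever $k=n^{o(1)}$, and it never has larger order.

**Remark on choosing $\zeta$ and $m$.** The choice $m=\lceil\sqrt n\rceil$ is valid in Theorems 1 and 2 for all large $n$. In the setting of [1], $\tilde\eta_i>\zeta_0$ implies $\eta_i>1/2$. So if $\zeta-\varepsilon\ge\zeta_0$, then on $E_\varepsilon$ every selected label agrees with the Bayes classifier.

**Remark on A3′.** This assumption is needed only below the logarithmic range. If $k\ge4\varepsilon^{-2}\log n$, Hoeffding's inequality shows that there is no mistake at all with probability at least $1-\Gamma/n$. One can then take $m=1$, and Lemma 3 gives $E_\varepsilon$ without Lemma 1. This is the usual argument for plain voting.

## 3 Comparison with Baselines

We now show that the range of $k$ in Theorem 1 cannot be reached by a better analysis of TopoFilter or of voting.

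**Synthetic distribution.** Under $P$, let $x$ be uniform on $[0,1]^2$, with labels in $\{0,1\}$. Let $\eta_1$ be $0$ on the left third, $1$ on the right third, and linear in between. Flip each label with probability $1/4$. Let $P'$ be the same distribution with the two labels exchanged. Both satisfy our assumptions and those of [1]. Under $P$, an observed label 1 is always wrong in the left third and always correct in the right third.

**Baselines.** Let $G_i$ be the subgraph of $G$ induced by $\mathbf X_i$, let $S_i$ be its largest component, and put $S=S_0\cup S_1$. *TopoFilter* keeps $x\in S$ if at least $\zeta k$ of its $k$ nearest neighbors in $S$ share its label.

A filter is *$k$-local* if its decision on $x$ is a function of $\mathbf X$ and of the observed labels on $\{x\}\cup N(x)$. This covers all weighted and unweighted KNN votes.

**Theorem 4 (Logarithmic Barrier).** *There is an absolute constant $k_1$ such that the following hold for $k=k(n)$ and any $\zeta\le1$. Probabilities are under $P$ unless stated otherwise.*

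1. *If $k_1\le k\le\frac13\log n$, TopoFilter has minimum purity $0$ with probability tending to one.*
2. *For every $k$, TopoFilter discards in expectation at least $4^{-9k-1}n-1$ points of $\mathbf X_1$ in the right third. For $k<k_1$, this is a fixed fraction of them.*
3. *Let $k\le\frac13\log n$ and $\beta>0$. Suppose that under $P'$ a $k$-local filter keeps at least $\beta n$ points of $\mathbf X_1$ in the left third, with probability tending to one. Then under $P$ its minimum purity is $0$ with probability tending to one.*
4. *If $1000\log n\le k<n$, then $S=\mathbf X$ with probability tending to one.*

By part 4, TopoFilter reduces to plain voting on this example throughout the range analyzed in [1]. Together with the last remark of Section 2.1, the theorem shows that $\log n$ is the exact order of $k$ that TopoFilter needs here.

## 4 Conclusion

Computing components after the vote gives worst-case purity and abundancy with a constant number of neighbors, which no local rule can do. Our constants are large, so the result does not certify particular values such as $k=4$. We do not know whether the dependence of $k_0$ on $\varepsilon$ and $d$ is optimal. As in [1], the effect of retraining the representation is not analyzed.

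## Broader Impact

Filtering by component size can discard a small but correctly labeled subpopulation. Our guarantee protects such a group only once its sample size is large compared with $m$. This should be considered when choosing $m$.

## A Proofs of Purity and Abundancy

**Background.** We use four standard facts.

*Packing.* A ball of radius $t$ contains at most $(1+2t/h)^d$ points at mutual distance at least $h$. It therefore has an $h$-net of at most that size.

*Degrees* [14]. The maximum degree of $G$ is at most $\Delta=3^dk$. Indeed, among the points $w$ with $x\in N(w)$, pick the farthest from $x$. Any other such point whose direction from $x$ is less than $60^\circ$ from that of $w$ is closer to $w$ than $x$ is. So there are at most $k-1$ of these. Remove them together with $w$, and repeat. The chosen unit directions and the origin are $1$-separated, so there are at most $3^d-1$ rounds. Adding the $k$ points of $N(x)$ gives the bound. In particular, at most $2\Delta^2$ vertices lie within graph distance 2 of a given vertex.

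*Votes.* Given $\mathbf X$, the labels are independent. By Hoeffding's inequality, a point is a mistake with conditional probability at most $e^{-k\varepsilon^2/2}$. Points at pairwise graph distance at least 3 have disjoint sets $\{x\}\cup N(x)$, so their votes are conditionally independent.

*Counts.* Let disjoint sets have sample counts $N_l$ with means $\lambda_l$. For $t_l\ge0$,
$$\mathbb E\prod_lt_l^{N_l}=\Big(1+\sum_l\frac{\lambda_l}n(t_l-1)\Big)^n\le\prod_le^{\lambda_l(t_l-1)}.$$
For each $l$, choose one of the events $\{N_l=0\}$, $\{N_l\le k\}$, $\{N_l>k\}$. Apply Markov's inequality with $t_l=0$, $1/e$, $e$ respectively. The chosen events all occur with probability at most the product of the respective factors
$$e^{-\lambda_l},\qquad e^{k-(1-1/e)\lambda_l},\qquad e^{(e-1)\lambda_l-k}. \tag{3}$$

We also need a lattice estimate with explicit dependence on $d$. Call a subset of $\Lambda=\{1,\dots,M\}^d$ *separated* if its pairwise $\ell_\infty$ distances are at least 8.

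**Lemma 0.** *There are absolute constants $C_3,c_3>0$ with the following property. Let $d\ge2$ and $p\le e^{-C_3d}$. Let each site of $\Lambda$ be randomly good or bad, so that each separated set $T$ is entirely bad with probability at most $p^{|T|}$. Then, with probability at least $1-p^{c_3M}$, there is a set of at least $0.99M^d$ good sites that is connected by lattice edges.*

*Proof.* Link two bad sites if their $\ell_\infty$ distance is at most 7, and call the resulting components *clusters*. The *width* of a cluster is its $\ell_\infty$ diameter plus one.

*Witnesses.* Consider a cluster of width at least $L$. Take a linked path in it whose ends are at distance at least $L-1$, and let $z_1$ be its first site. Given $z_l$, find the last site of the path within distance 7 of $z_l$. Stop if it is the end of the path, and otherwise let $z_{l+1}$ be its successor.

The sites $z_l$ are separated, and consecutive ones are within distance 14. If there are $j'$ of them, then $L-1\le14(j'-1)+7$. So the cluster contains such a sequence of length $j=\lceil L/14\rceil$. There are at most $M^d29^{dj}$ possible sequences.

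*Counting clusters.* For $L=1,2,4,\dots$ with $L\le M$, let $N_L$ count the clusters of width in $[L,2L)$. Set
$$t_L=\frac1{400}\Big(\frac M{2L}\Big)^d\Big(\frac1L+\frac LM\Big),\qquad t=\lceil t_L\rceil.$$
Sequences from different clusters have a separated union. Since $t!\ge(t/e)^t$,
$$P(N_L\ge t_L)\le\Big(\frac{eM^d29^{dj}p^j}t\Big)^t\le p^{jt/2}.$$
The last step holds for large $C_3$, because $M^d/t\le400\cdot2^d(14j)^{d+1}=e^{O(dj)}$.

If $L>M/2$, then $Lt>M/2$. Otherwise $d\ge2$ gives $Lt\ge\frac1{400}(M/2L)^2L^2/M=M/1600$. In both cases $jt/2\ge M/44800$. There are at most $2^M$ values of $L$, and this factor is absorbed when $C_3$ is large. Thus, with probability at least $1-p^{c_3M}$, we have $N_L<t_L$ for all $L$. On this event,
$$\sum_{\text{clusters}}(\text{width})^d\le\sum_Lt_L(2L)^d\le M^d/100.$$
So every width is less than $M$, and at least $0.99M^d$ sites lie outside the bounding boxes of all clusters.

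*Connecting these sites.* Let $u\ne v$ be two of them. First consider a single cluster. Choose a site $z$ each of whose coordinates lies outside the corresponding interval of its bounding box. Some coordinate of $u$ lies outside its interval. Move the other coordinates of $u$ to those of $z$, and then move that one. Since $d\ge2$, this path avoids the box. Doing the same from $v$ shows that no single cluster separates $u$ from $v$.

We pass to unions of clusters by the argument of [17]. Let $H_1,H_2$ be disjoint unions of clusters, and let $P_l$ be a path from $u$ to $v$ that avoids $H_l$. As edge sets modulo 2, $P_1+P_2$ is a sum of unit squares of $\Lambda$. Let $\Sigma$ be the sum of those squares that meet $H_2$, and $\Sigma'$ the sum of the rest. No square meets both $H_1$ and $H_2$. Hence the edge set $P_1+\Sigma=P_2+\Sigma'$ avoids both. Its only vertices of odd degree are $u$ and $v$, so it contains a path between them. By induction, some path from $u$ to $v$ avoids all clusters. ∎

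**Proof of Lemma 1.** Let $Q$ have side $q$, with $a\le f\le\kappa a$ on $Q$. Let $V_d$ be the volume of the unit ball. Define $r,s,h$ by
$$n\kappa aV_dr^d=k/4,\qquad s=5d\kappa^{1/d}r,\qquad h=r/(8d).$$
Then $(q/r)^d\ge4V_dn_Q/k$, so $q/s\ge16$ if $c_*$ is small. Put $M=\lfloor q/s\rfloor-7$. We have
$$M\ge q/(2s)\ge c(d,\kappa)\,(n_Q/k)^{1/d}. \tag{4}$$

Place a grid of centers $o_z$, $z\in\Lambda$, with spacing $s$, so that each $B(o_z,7s/2)$ lies in $Q$. Let $I_z$ be the open ball of radius $s/2$ about $o_z$, and let $U_z=B(o_z,3s/2)$. Fix an $h$-net of $U_z$ of size at most $(1+3s/h)^d\le\nu:=\kappa(11d)^{2d}$. Call $z$ *good* if the following hold.

- (a) $I_z$ contains more than $k$ sample points.
- (b) For each net point $w$, the ball $B(w,r+h)$ contains at most $k$ sample points.
- (c) For each net point $w$ with $|w-o_z|\ge s/2-h$, there is a sample point in
$$W(w)=\{u:\ |u-w|\le r-h,\ \ |u-o_z|<|w-o_z|-h\}.$$
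- (d) No sample point of $U_z$ is a mistake.

*Step 1: the volume of $W(w)$.* Put $r'=r-h$ and $H=|w-o_z|\ge2dr$. Let $\mathbf e$ be the unit vector from $w$ toward $o_z$. Note that $r'/d-2h\ge r/(2d)$. So if $|v|\le r'$ and $\langle v,\mathbf e\rangle>r'/(2d)$, then
$$|w+v-o_z|^2<H^2-Hr'/d+r^2\le H^2-2Hh<(H-h)^2.$$
Thus $W(w)$ contains a half-ball of radius $r'$ with a slab of thickness $r'/(2d)$ removed. An inscribed double cone shows that $V_d\ge2V_{d-1}/d$, so the slab has volume at most $V_dr'^d/4$. Hence $W(w)$ has volume at least $V_dr'^d/4\ge V_dr^d/5$.

*Step 2: bad sites are rare.* The expected count is at least $25k/4$ in (a), at most $e^{1/8}k/4$ in (b), and at least $k/(20\kappa)$ in (c). The factors (3) for a failure are therefore at most $e^{-k}$, $e^{-k/2}$ and $e^{-k/(20\kappa)}$. Each is at most $e^{-\theta k}$.

Under (a), every sample point $x\in U_z$ has $k$ other points within distance $2s$, so $N(x)\subset B(o_z,7s/2)$. Under (b), $U_z$ contains at most $k\nu$ sample points. Given features satisfying (a) and (b), condition (d) therefore fails with probability at most $k\nu e^{-\theta k}$, and it depends only on the labels in $B(o_z,7s/2)$.

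For a separated set $T$, the balls $B(o_z,7s/2)$, $z\in T$, are disjoint. Assign to each $z\in T$ a reason for being bad. A reason is either one of at most $2\nu+1$ count failures, or the failure of (d) while (a) and (b) hold. Bound the reasons of the second kind conditionally on $\mathbf X$, then those of the first kind by (3), and sum over assignments. This gives
$$P(T\text{ is entirely bad})\le\big((2\nu+1+k\nu)e^{-\theta k}\big)^{|T|}\le e^{-\theta k|T|/2}.$$
The last step uses (2), which also implies $\kappa\le k$. By (2) again, Lemma 0 applies with $p=e^{-\theta k/2}$. With probability at least $1-e^{-c_3\theta kM/2}$, there is a connected set $\Lambda'$ of at least $0.99M^d$ good sites. By (4), this is the probability claimed.

*Step 3: a large component.* Let $V$ be the set of sample points in $\bigcup_{z\in\Lambda'}U_z$. For each $x\in V$ we have $N(x)\subset Q$, and $x$ is not a mistake. So all points of $V$ have one color. The balls $I_z$ are disjoint, so $|V|\ge0.99kM^d$. By (b), each $x\in V$ is adjacent in $G$ to every other sample point within distance $r$.

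Let $z\in\Lambda'$ and let $x\in U_z\setminus I_z$ be a sample point. Apply (c) to a net point within $h$ of $x$. It yields a sample point within $r$ of $x$ that is strictly closer to $o_z$. Repeating this, we reach $I_z$ by a path inside $U_z$. Moreover, $I_z\subset U_{z'}$ for lattice neighbors $z,z'$.

Fix $z_0\in\Lambda'$. It follows that every component of $G[V]$ meets $I_{z_0}$. Points of $I_{z_0}$ in different components are more than $r$ apart, so there are at most $(1+s/r)^d$ components. By (4), one of them has size at least
$$0.99kM^d\,(1+5d\kappa^{1/d})^{-d}\ge c_*n_Q$$
when $c_*$ is small enough. ∎

**Proof of Lemma 2.** Condition on $\mathbf X$ and put $\lambda=k\varepsilon^2/4$. By (2), $\lambda\ge6\log\Delta$.

A *skeleton* is a set of mistakes at pairwise graph distance at least 3 that becomes connected when pairs at distance exactly 3 are linked. Each vertex has at most $\Delta^3$ possible links. A walk around a spanning tree shows that a given vertex lies in at most $\Delta^{6(j-1)}$ candidate sets of size $j$. By independence of their votes,
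$$P(x\text{ lies in a skeleton of size }j)\le\Delta^{6j}e^{-2\lambda j}\le e^{-\lambda j}. \tag{5}$$

Let $K$ be a connected set of mistakes, and let $T\subseteq K$ be a maximal skeleton. Every point of $K$ is within graph distance 2 of $T$. Otherwise a path in $K$ would contain a point at distance exactly 3 from $T$, and this point could be added.

*Size.* If $|K|\ge m$, then $|T|\ge\lceil m/(2\Delta^2)\rceil$. Removing leaves of a spanning tree gives a skeleton of exactly that size. Summing (5) over $x$ gives the first term of the lemma.

*Diameter.* Suppose that $K$ has diameter at least $\rho/2$, and let $j=|T|$. Any two points of $K$ are joined by a walk of at most $3(j-1)+4\le4j$ edges that stays within graph distance 2 of $T$. So some edge within that distance of $T$ has length at least $t_j=\rho/(8j)$. This forces $j\ge\rho/(8R)$. It also means that one endpoint of the edge has its $k$-th neighbor at distance at least $t_j$.

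Cover $\mathcal X$ by at most $(1+6D/t_j)^d$ balls of radius $t_j/3$. A ball that contains such an endpoint holds at most $k$ sample points. Hence $T$ meets a set, determined by $\mathbf X$ and $j$, whose size is at most
$$2\Delta^2k\,j^d(1+48D/\rho)^d\le\Delta^{3j}(1+48D/\rho)^d\le e^{\lambda j/2}(1+48D/\rho)^d.$$
Sum (5) over this set and over $j\ge\rho/(8R)$. The result is at most $2(1+48D/\rho)^de^{-\lambda\rho/(16R)}$, which is the second term. ∎

**Proof of Lemma 3.** Suppose that a core point $z\in B(x,\rho)$ has the opposite color. Consider the sample points in $B(x,2\rho)$ with the color of $z$. Each has its $k$ neighbors in $B(x,3\rho)$, so each is a mistake.

Let $K$ be the component of $z$ among these points. Then $|K|<m$ and $K\subset B(x,3\rho/2)$. Since $R\le\rho/2$, every vertex adjacent to $K$ lies in $B(x,2\rho)$. So $K$ is the whole component of $z$ in step 2 of the algorithm. But that component has at least $m$ points, a contradiction. ∎

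### A.1 Proof of the Purity Theorem

By A1 and A2, we can choose $\rho$ satisfying the continuity hypothesis of Lemma 3 for all classes. Take a $\rho/2$-net of $\mathcal X$ with $J\le(1+4D/\rho)^d$ points. Choose a regular cube in the $\rho/2$-ball about each net point, and let $\mu_*>0$ be the least mass of these cubes.

Every ball $B(x,\rho)$ with $x\in\mathcal X$ contains one of the cubes. If $|\tilde\eta_i(x)-\zeta|\ge\varepsilon$, that cube satisfies the posterior hypothesis of Lemma 1. When $k,m\le c_*n\mu_*$, the conclusion of Lemma 1 then places a core point within $\rho$ of $x$. Lemma 3 gives the color of the nearest one.

It remains to control $R$. Put $b(t)=\inf_{x\in\mathcal X}\mu(B(x,t))$, which is positive by compactness. If $k\le(n-1)b(t)/2$, the Chernoff bound gives $P(R>t)\le ne^{-(n-1)b(t)/8}$.

Now assume (2), together with
$$k,m\le c_*n\mu_*,\qquad t\le\rho/2,\qquad k\le(n-1)b(t)/2. \tag{6}$$
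Combining the three lemmas over all classes and cubes gives
$$\begin{aligned}P(E_\varepsilon^c)\le{}&ne^{-(n-1)b(t)/8}+\Gamma J\,e^{-c_*\theta k(n\mu_*/k)^{1/d}}\\&+\Gamma n\,e^{-(\varepsilon^2/8)\max\{k,\ m/(9^dk)\}}+2\Gamma(1+48D/\rho)^d\,e^{-k\varepsilon^2\rho/(64t)}.\end{aligned} \tag{7}$$

Take $c_2=\min\{c_*\mu_*,\,b(\rho/2)/4\}$. The second term of (7) tends to zero uniformly in $k$. The third is at most $\Gamma/n$, because the maximum is at least $\sqrt m/3^d\ge16\varepsilon^{-2}\log n$. For the other two terms we distinguish two cases.

- If $k\ge\sqrt n$, take $t=\rho/2$. Then (6) holds and both terms tend to zero.
- If $k<\sqrt n$, fix $t\le\rho/2$ so small that the last term is at most $\delta/4$ for every $k\ge1$. Then (6) holds for large $n$, and the first term tends to zero.

Thus $P(E_\varepsilon^c)\le\delta/2$ for large $n$, uniformly over the stated ranges of $k$ and $m$.

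Next we prove (1). Write $t=\tilde\eta_i(x)$. By A4′,
$$t\le u_i-(u_i-v_i)(1-\eta_i(x)),\qquad t(1-\pi_i(x))\le v_i(1-\eta_i(x)).$$
Eliminating $1-\eta_i(x)$ gives (1). Since $\phi_i$ is nondecreasing, part 1 holds on $E_\varepsilon$.

For part 2, let $O_i=\{x\in\mathbf X_i:\tilde\eta_i(x)>\zeta-\varepsilon\}$. Give $x\in O_i$ the score $\phi_i(\tilde\eta_i(x))$ if $\tilde\eta_i(x)\ge\zeta+\varepsilon$, and the score $\phi_i(\zeta-\varepsilon)$ otherwise. The score is at most $\pi_i(x)$. On $E_\varepsilon$, the set $C_i$ arises from $O_i$ by deleting only points of the lowest possible score. This cannot decrease the mean score.

By the law of large numbers, the mean scores over the sets $O_i$ have a sum converging to $g_2$. Also, with probability tending to one, each $O_i$ contains a point with $\tilde\eta_i\ge\zeta+\varepsilon$, so $C_i\ne\emptyset$ on $E_\varepsilon$. These two limits do not involve $k$ or $m$. Part 2 follows. ∎

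### A.2 Proof of the Abundancy Theorem

The first assertion is part of $E_\varepsilon$. On this event, $\sum_i|C_i|$ lies between the number of data with $\tilde\eta_{\tilde y}(x)\ge\zeta+\varepsilon$ and the number with $\tilde\eta_{\tilde y}(x)\ge\zeta-\varepsilon$. These are binomial with parameters $F(\zeta+\varepsilon)$ and $F(\zeta-\varepsilon)$. The law of large numbers completes the proof. ∎

## B Proof of the Rate Theorem

Here $c$ denotes positive constants independent of $n$, $k$ and $C$. We may assume $\varepsilon<1$, since otherwise $E_\varepsilon$ always holds. Then $\theta\ge\varepsilon^2/(20\kappa)$. Since $k\varepsilon^2\ge C^2\log k$, condition (2) holds for large $C$. The derivation of (7) did not use $\varepsilon<\zeta$.

Put $\gamma=2\alpha/(2\alpha+d)$. By the Hölder condition we can take $\rho=c\varepsilon^{1/\alpha}\le1$. We have $\varepsilon\ge C(k/n)^{\alpha/d}$, and also
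$$\varepsilon\ge\max\{k^{-1/2},(k/n)^{\alpha/d}\}\ge n^{-\alpha/(2\alpha+d)}.$$
Hence $n\rho^d\ge c\max\{Ck,n^\gamma\}$.

Choose the cubes so that $\mu_*\ge\omega(\rho/2)^d$, and note that $b(t)\ge\omega t^d$ for $t\le1$. Define $t$ by $\omega nt^d=48(k+\log n)$. Then (6) holds for large $C$ and $n$, and the first term of (7) is at most $n^{-2}$.

Each remaining term of (7) is at most $O(n)\exp(-ck\varepsilon^2u)$, where
$$u=\min\{\rho/t,\ \max(1,m/k^2)\}\ge1.$$
If $k\ge n^{\sigma/3}$, then $k\varepsilon^2\ge C^2(\sigma/3)\log n$, so these terms are $O(n^{-2})$ for large $C$. If $k<n^{\sigma/3}$, then $m/k^2\ge n^{\sigma/3}$ and $(\rho/t)^d\ge cn^{\gamma-\sigma/3}$. Since $k\varepsilon^2\ge1$, the terms are again $O(n^{-2})$. ∎

## C Proof of the Logarithmic Barrier

Here $\Delta=9k$ and $1/4\le\tilde\eta_1\le3/4$.

**Part 1.** Generate each label as $\tilde y=\max(\xi,\xi')$. The bit $\xi'$ is Bernoulli$(1/10)$ and independent of everything else, and
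$$P(\xi=1\mid x)=(\tilde\eta_1(x)-0.1)/0.9\ge1/6.$$
Call the points with $\xi=1$ *seeds*. By the law of large numbers, with probability tending to one, $|\mathbf X_1|\le0.51n$, there are at least $0.44n$ seeds, and at least $0.05n$ seeds lie in the left third.

Divide the square into $M^2$ equal cells, where $M=\lceil\sqrt{120n/k}\rceil$. Thus $120n/k\le M^2\le144n/k$. Call a cell *good* if it contains a seed and the disc of radius $3/M$ about its center contains at most $k$ sample points. The expected number of seeds in a cell is at least $k/864$. The expected number of points in a disc is at most $k/4$. By (3), applied to the pairs $(x,\xi)$, Lemma 0 applies with $p=2e^{-k/864}$ once $k_1$ is large.

Points in the same cell, or in cells sharing a side, are within distance $\sqrt5/M$. Since $\sqrt5+1/\sqrt2<3$, two such points are adjacent in $G$ if their cells are good. So the seeds in the connected set of cells given by Lemma 0 form a connected subset $K$ of $G_1$. The set $K$ is determined by $\mathbf X$ and the bits $\xi$.

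The other cells have total area at most $0.01$. A fixed set of at most that area contains $0.02n$ or more points with probability at most $e^{-n/300}$. There are at most $2^{144n/k}$ unions of cells. So for large $k_1$, with probability tending to one, $K$ misses at most $0.02n$ seeds. Then $|K|\ge0.42n>|\mathbf X_1|/2$, which gives $K\subseteq S_1$. Also, $K$ has at least $0.03n$ points in the left third.

Among these points, choose at least $0.03n/(2\Delta^2)$ at pairwise graph distance at least 3, without looking at the bits $\xi'$. For each chosen $x$, the event that $\xi'=1$ on all of $N(x)$ has probability $10^{-k}\ge n^{-0.77}$. These events are independent, so one of them occurs with probability tending to one.

For that $x$, all points of $N(x)$ have label 1 and are adjacent to $x\in S_1$. They therefore lie in $S_1$, and they are the $k$ nearest neighbors of $x$ in $S$. So TopoFilter keeps $x$, although $\pi_1(x)=0$.

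**Part 2.** Given $\mathbf X$, a point in the right third has label 1, with all its neighbors in $G$ labeled 0, with probability at least $\frac34\,4^{-9k}$. Such a point is isolated in $G_1$, and $S_1$ contains at most one isolated point. The right third contains $n/3$ points in expectation, which gives the bound.

**Part 3.** The features have the same law under $P$ and $P'$. Given $\mathbf X$, and for $x$ in the left third, let $p_x$ and $p'_x$ be the probabilities under $P$ and $P'$ that $x$ has label 1 and is kept. This event depends on $k+1$ labels, so $p_x\ge3^{-k-1}p'_x$.

If $\sum_xp'_x<\beta n/2$, Markov's inequality shows that under $P'$ the filter keeps $\beta n$ such points with conditional probability at most $1/2$. The hypothesis therefore forces $\sum_xp'_x\ge\beta n/2$ with probability tending to one.

Partition the sample greedily into at most $2\Delta^2$ classes, each with pairwise graph distances at least 3. In some class,
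$$\sum p_x\ge\frac{3^{-k-1}\beta n}{4\Delta^2}\to\infty.$$
The corresponding events are independent within that class. So under $P$ one of them occurs with probability tending to one, and the point kept has purity $0$.

**Part 4.** Use the cells of Part 1. Some cell is bad with probability at most $2M^2e^{-k/864}$, which tends to zero. If all cells are good, the seeds are connected, and every other point of $\mathbf X_1$ is adjacent to a seed. So $G_1$ is connected. By symmetry, $G_0$ is also connected with probability tending to one. ∎
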